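# Why one quarter? A short proof of the three-price information inequality in the Almgren–Chriss model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Market impact models are often calibrated from the average execution price (VWAP) of an order and one post-trade price. Li et al. (2022) proved that, in the Almgren–Chriss model with constant trading rate and known volatility, three prices carry at least as much Fisher information: one from the first quarter of the order, the final price, and the post-trade price. We give a short proof for all differentiable impact functions and all parameter-free order distributions covered by their theorem. Removing the linear trend from the price path reduces the matrix inequality to the scalar inequality $1/t-1/T\ge 3/T$. The argument also shows that the three prices still dominate when the final price is added to the benchmark. We then shorten the proof of their companion theorem: in propagator models with separately parametrized nonzero impact and a power-law or exponential kernel of unknown exponent, the sampled trajectory is minimal sufficient.

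## 1 Introduction

A large order, or *metaorder*, moves the price against the trader who executes it. Estimating this market impact is difficult because it is small relative to ordinary price fluctuations, so it matters which observations of each order are kept. The calibration method of Almgren et al. (2005) keeps two: the average price $J$ over the execution window $[0,T]$, and a price $I$ recorded some time after the order ends.

Li et al. (2022) asked whether individual prices along the trajectory do better. Their main theorem for the Almgren–Chriss model says that the prices at times $t$ and $T$, together with $I$, have at least the Fisher information of $(I,J)$ whenever $0<t\le T/4$. They remark that the dynamics offer no evident reason for the constant $1/4$.

In this paper we prove the theorem by an argument that supplies the reason. We add the final price to the benchmark $(I,J)$, which can only make the benchmark harder to beat. The two experiments then share the final and post-trade prices, and each has one further observation. What that observation adds is an independent Gaussian measurement of the temporary impact. In units of $\sigma^{-2}$, where $\sigma$ is the volatility, its precision is $1/t-1/T$ for the early price and $3/T$ for the average price. These are equal at $t=T/4$.

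### 1.1 Related Works and Motivation

#### 1.1.1 Market Impact Modeling

The division of impact into permanent and temporary parts follows Almgren and Chriss (2001). Almgren et al. (2005) fit the two parts through $I$ and $J-I/2$; the second statistic cancels the permanent impact. Our statistic $J-P_T/2$, where $P_T$ is the final price, is a variant of theirs. It also cancels the permanent impact, and in addition it is independent of both $P_T$ and $I$. Propagator models, in which impact decays over time, were developed by Bouchaud et al. (2004), Gatheral (2010) and Obizhaeva and Wang (2013). Nonparametric estimation of their kernels is studied by Neuman and Zhang (2023).

#### 1.1.2 Fisher Information and Comparison of Experiments

The only earlier proof of the three-price inequality that we know is that of Li et al. (2022). It compresses the three prices to a two-dimensional sufficient statistic, changes coordinates to match the mean of $(I,J-I/2)$, and computes the two precision matrices. It then checks the principal minors of their difference, which are rational functions of two time ratios. The final case analysis of that check can be omitted, but the matrix inversions and the determinant factorization remain. Our proof replaces all of these steps by two scalar variances.

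The tools we use are classical: the independence of a Brownian bridge from its endpoint, and the Gaussian case of the chain rule for Fisher information (see Zamir, 1998). Both are verified below in the form needed. The interpretation in Remark 2 belongs to the theory of comparison of experiments of Blackwell (1953) and, for linear Gaussian models, Hansen and Torgersen (1974).

### 1.2 Roadmap and Outline

Section 2 sets up the models and proves one elementary lemma. Section 3 proves the three-price inequality (Theorem 1), then states the exact information gain and the sharpness of $1/4$. Section 4 proves the main result of Li et al. for propagator models (Theorem 2). Section 5 discusses limitations. Two supplementary computations are in the Appendix; Theorem 1 uses neither.

## 2 Basic Setup and Framework

### 2.1 Background and Model

An order is executed at constant rate $v$ for a duration $T$. The pair $(v,T)$ is observed. Price noise is $\sigma W$, where $\sigma>0$ is known and $W$ is a standard Brownian motion independent of $(v,T)$. The unknown parameter is $\theta$, and $\nabla$ denotes the gradient in $\theta$.

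In the **Almgren–Chriss model**, the relative price change $P_s=(S_s-S_0)/S_0$ is

$$
P_s=\begin{cases} gs+h+\sigma W_s, & 0<s\le T,\\ gT+\sigma W_s, & s>T.\end{cases}\tag{1}
$$

Here $g=g(v;\theta)$ is the permanent impact and $h=h(v;\theta)$ is the temporary impact. Fix a delay $\delta>0$ and a fraction $\tau\in(0,1)$, and put

$$
t=\tau T,\qquad I=P_{T+\delta},\qquad J=\frac1T\int_0^T P_s\,ds .
$$

In the **propagator model**, with instantaneous impact $f$ and decay kernel $G$, the price is

$$
S_s=S_0+f(v;\theta)\int_0^s G(r;\theta)\,dr+\sigma W_s,\qquad 0\le s\le T,\tag{2}
$$

with $S_0$ known.

### 2.2 Statistical Experiment and Fisher Information

For model (1) we make one assumption.

**Assumption 1.** The parameter ranges over an open set $\Theta\subseteq\mathbb R^K$. The law $G_{\rm order}$ of $(v,T)$ does not depend on $\theta$, and $T$ is bounded away from $0$ and $\infty$. The functions $g$ and $h$ are differentiable in $\theta$, with $\mathbb E\big[\|\nabla g\|^2+\|\nabla h\|^2\big]<\infty$.

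**Remark 1.** This follows from Assumptions 1–4 of Li et al. (2022), whose Lipschitz condition bounds the gradients. We do not need their identifiability or nonsingularity conditions for Theorem 1. The integrability conditions serve only to make the information matrices finite.

The Fisher information of an observation $X$ with density $p_\theta$ is $\mathcal I_X=\mathbb E_\theta[\ell\,\ell^\top]$, where $\ell=\nabla\log p_\theta(X)$ is the score. We write $A\succcurlyeq B$ when $A-B$ is positive semidefinite. Every experiment includes $(v,T)$, which we omit from the notation. Since its law contributes nothing to the score, the information is the average over $G_{\rm order}$ of the information conditional on $(v,T)$.

**Lemma 1 (Adding one observation).** *Let $(X,Y)$ be a nondegenerate Gaussian vector, with $Y$ scalar, whose mean is differentiable in $\theta$ and whose covariance does not depend on $\theta$. Let $Z=Y-b^\top X$, where $b$ is the constant vector that makes $Z$ uncorrelated with $X$. Then*

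$$
\mathcal I_{X,Y}=\mathcal I_X+\frac{(\nabla\mathbb E Z)(\nabla\mathbb E Z)^\top}{\operatorname{Var}Z}.
$$

*In particular, $\mathcal I_{X,Y}\succcurlyeq\mathcal I_X$.*

*Proof.* The vector $b=\operatorname{Cov}(X)^{-1}\operatorname{Cov}(X,Y)$ does not depend on $\theta$. Being jointly Gaussian and uncorrelated, $X$ and $Z$ are independent, so $(X,Y)$ has density $p^X_\theta(x)\,p^Z_\theta(y-b^\top x)$. Its score is therefore the score of $X$ plus $(Z-\mathbb EZ)\,\nabla\mathbb EZ/\operatorname{Var}Z$. The second term is centered and independent of the first, so their second-moment matrices add. ∎

## 3 The Almgren–Chriss Model

### 3.1 Sampling Strategy along the Price Trajectory

The outer inequality in (4) below is Theorem 1 of Li et al. (2022).

**Theorem 1.** *In model (1) under Assumption 1, for every $\theta\in\Theta$,*

$$
\mathcal I_{P_t,P_T,I}-\mathcal I_{J,P_T,I}
=\frac1{\sigma^2}\,\mathbb E\Big[\Big(\frac1t-\frac4T\Big)\nabla h\,\nabla h^\top\Big].\tag{3}
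$$

*Consequently, if $0<t/T\le 1/4$, then*

$$
\mathcal I_{P_t,P_T,I}\ \succcurlyeq\ \mathcal I_{J,P_T,I}\ \succcurlyeq\ \mathcal I_{I,J}.\tag{4}
$$

*Proof.* Condition on $(v,T)$ and let $X=(P_T,I)$. Remove the linear trend from the path:

$$
B_s=P_s-\frac sT P_T=\Big(1-\frac sT\Big)h+\sigma\Big(W_s-\frac sT W_T\Big),\qquad 0<s\le T .
$$

For $u\ge T$ we have $\operatorname{Cov}(B_s,P_u)=\sigma^2\big(s-\frac sT\,T\big)=0$. Hence both $B_t$ and the time average $\bar B=J-P_T/2$ are uncorrelated with $X$. Their laws are

$$
B_t\sim\mathcal N\Big(\big(1-\tfrac tT\big)h,\ \sigma^2t\big(1-\tfrac tT\big)\Big),
\qquad
\bar B\sim\mathcal N\Big(\frac h2,\ \frac{\sigma^2T}{12}\Big).\tag{5}
$$

Indeed, $\operatorname{Var}B_t=\operatorname{Var}P_t-(t/T)^2\operatorname{Var}P_T$, and $\operatorname{Var}\bar B=\operatorname{Var}J-\frac14\operatorname{Var}P_T$, where $\operatorname{Var}J=\sigma^2T^{-2}\int_0^T\!\int_0^T\min(r,s)\,dr\,ds=\sigma^2T/3$.

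Both variances in (5) are positive and $X$ is nondegenerate. Lemma 1, with $Z=B_t$ and then $Z=\bar B$, gives

$$
\mathcal I_{X,P_t}=\mathcal I_X+\Big(\frac1t-\frac1T\Big)\frac{\nabla h\,\nabla h^\top}{\sigma^2},
\qquad
\mathcal I_{X,J}=\mathcal I_X+\frac3T\,\frac{\nabla h\,\nabla h^\top}{\sigma^2}.
$$

Subtracting and averaging over $(v,T)$ proves (3), and with it the first inequality in (4). The second is Lemma 1 applied to adding $P_T$ to $(I,J)$, averaged in the same way. ∎

**Remark 2.** For $\tau\le1/4$, the three prices can reproduce the benchmark exactly. Let $\xi$ be an independent standard normal variable, and set

$$
\tilde J=\frac{P_T}{2}+\frac{P_t-\tau P_T}{2(1-\tau)}+\sigma\sqrt{\frac{T(1-4\tau)}{12(1-\tau)}}\;\xi .
$$

By (5), given $(v,T)$, the last two terms sum to a $\mathcal N(h/2,\sigma^2T/12)$ variable independent of $(P_T,I)$. Thus $(\tilde J,P_T,I)$ has the law of $(J,P_T,I)$ for every $\theta$. Any estimator based on $(I,J)$ can therefore be matched in distribution, at every sample size, by a randomized estimator based on the three prices.

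### 3.2 Exact Gain and Sharpness

Li et al. also note that the constant $1/4$ cannot be improved in general. One more use of Lemma 1 recovers this and gives the whole gain as a sum of two squares.

**Proposition 1.** *In model (1) under Assumption 1, let $q=\nabla g+(1/\delta-2/T)\nabla h$. Then*

$$
\mathcal I_{P_t,P_T,I}-\mathcal I_{I,J}
=\frac1{\sigma^2}\,\mathbb E\Big[\Big(\frac1t-\frac4T\Big)\nabla h\,\nabla h^\top+\frac{q\,q^\top}{4/T+1/\delta}\Big].\tag{6}
$$

1. *If $\tau<1/4$ and $\mathcal I_{I,J}$ is nonsingular, this difference is positive definite.*
2. *If $\tau>1/4$, $T$ is deterministic, and $g=\theta_1v$, $h=\theta_2v$ with $0<\mathbb Ev^2<\infty$, this difference is not positive semidefinite.*

*Proof.* See Appendix A.1.

## 4 The Propagator Models

In model (2), no reduction to a few prices is lossless when the decay exponent is unknown. Fix $(v,T)$ and times $0=t_0<t_1<\dots<t_N=T$, and let $\boldsymbol S=(S_{t_1},\dots,S_{t_N})$. We call $f$ and $G$ *separable* if $\Theta=\Theta_f\times\Theta_G$, with $f$ depending only on the first factor and $G$ only on the second.

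The following is Theorem 2 of Li et al. (2022), stated here for an arbitrary grid.

**Theorem 2.** *In model (2), suppose that $f$ and $G$ are separable and $f(v;\theta)\ne0$. Suppose that $G(s)$ is a nonzero multiple of*

$$
s^{-\gamma},\qquad l_0(l_0+s)^{-\gamma}\ \ (l_0>0),\qquad\text{or}\qquad e^{-\rho s},
$$

*and that the exponent $\gamma\in(0,1)$ or $\rho>0$ can vary over a nonempty open interval with the multiple and $l_0$ held fixed. Then $\boldsymbol S$ is almost surely a measurable function of any sufficient statistic $\phi(\boldsymbol S)$. That is, $\boldsymbol S$ is the only sufficient statistic up to one-to-one transformations.*

Like Li et al., we reduce the claim to a spanning property of the mean vectors. They establish that property for the first kernel by analytic continuation and a limiting argument, and state that the other two are similar. Linear independence of exponentials handles all three at once.

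*Proof.* Hold every parameter fixed except the exponent. For the power laws put $z=1-\gamma$ and $x_i=l_0+t_i$, taking $l_0=0$ for the first kernel. For the exponential kernel put $z=-\rho$ and $x_i=e^{t_i}$. In each case $0\le x_0<x_1<\dots<x_N$, and $S_{t_i}-S_0$ has mean

$$
m_i(z)=C\,\frac{x_i^z-x_0^z}{z},\qquad C\neq0 .
$$

Suppose that $w^\top m(z)$ equals a constant $k$ on the interval of values of $z$. Then

$$
C\sum_{i=1}^N w_i\,(x_i^z-x_0^z)=kz .
$$

The function $z$ and the functions $x^z$, for distinct $x>0$, are linearly independent on any open interval (Appendix A.2). If $x_0=0$, its term vanishes. Hence $w=0$. It follows that there are $z_0,\dots,z_N$ for which the vectors $m(z_j)-m(z_0)$, $1\le j\le N$, form a basis of $\mathbb R^N$.

The covariance $\Sigma=\sigma^2(\min(t_i,t_j))_{i,j}$ is invertible, and the Gaussian densities satisfy

$$
\log\frac{p_{z_j}(\boldsymbol S)}{p_{z_0}(\boldsymbol S)}=\big(m(z_j)-m(z_0)\big)^\top\Sigma^{-1}\boldsymbol S+\text{constant},\qquad 1\le j\le N .\tag{7}
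$$

The factorization theorem (Halmos and Savage, 1949) states that, in a dominated family, $\phi$ is sufficient if and only if $p_\theta(x)=a(x)\,r_\theta(\phi(x))$ almost everywhere for some nonnegative measurable $a$ and $r_\theta$. So each left side of (7) is a function of $\phi(\boldsymbol S)$ outside a Lebesgue null set, which is null under every $\theta$. Solving the invertible linear system (7) recovers $\boldsymbol S$. ∎

## 5 Limitations

As in Li et al. (2022), the results assume a correctly specified model, a constant trading rate, and Brownian noise of known volatility. The proof of Theorem 1 uses that the mean price is affine on $(0,T]$, so it does not transfer to propagator models. The unbounded growth of (3) as $t\downarrow0$ reflects the idealization that temporary impact appears in full as soon as trading starts.

The constant $1/4$ is sharp for a guarantee that covers all impact functions and order distributions. A particular model may allow later sampling: if $h$ is known, (3) vanishes and (4) holds for every $\tau\in(0,1)$.

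## References

- Almgren, R. and Chriss, N. (2001). Optimal execution of portfolio transactions. *Journal of Risk*, 3(2):5–39.
- Almgren, R., Thum, C., Hauptmann, E., and Li, H. (2005). Direct estimation of equity market impact. *Risk*, 18(7):58–62.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272.
- Bouchaud, J.-P., Gefen, Y., Potters, M., and Wyart, M. (2004). Fluctuations and response in financial markets: the subtle nature of 'random' price changes. *Quantitative Finance*, 4(2):176–190.
- Gatheral, J. (2010). No-dynamic-arbitrage and market impact. *Quantitative Finance*, 10(7):749–759.
- Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20(2):225–241.
- Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics*, 2(2):367–373.
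- Li, F., Ihnatiuk, V., Chen, Y., Lin, J., Kinnear, R., Schneider, A., Nevmyvaka, Y., and Lam, H. (2022). Do price trajectory data increase the efficiency of market impact estimation? arXiv:2205.13423.
- Neuman, E. and Zhang, Y. (2023). Statistical learning with sublinear regret of propagator models. arXiv:2301.05157.
- Obizhaeva, A. A. and Wang, J. (2013). Optimal trading strategy and supply/demand dynamics. *Journal of Financial Markets*, 16(1):1–32.
- Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Transactions on Information Theory*, 44(3):1246–1250.

## A Appendix

### A.1 Proof of Proposition 1

Condition on $(v,T)$. The variables $P_T$, $R=I-P_T$ and $\bar B$ are independent. Their means are $gT+h$, $-h$ and $h/2$, and their variances are $\sigma^2T$, $\sigma^2\delta$ and $\sigma^2T/12$. Define

$$
V=\frac{P_T}{T}-\frac R\delta-\frac{6\bar B}{T}=\Big(\frac4T+\frac1\delta\Big)P_T-\frac I\delta-\frac{6J}{T}.
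$$

Since $I=P_T+R$ and $J=P_T/2+\bar B$, the first expression gives

$$
\operatorname{Cov}(V,I)=\sigma^2(1-1)=0,\qquad \operatorname{Cov}(V,J)=\sigma^2\big(\tfrac12-\tfrac12\big)=0,
$$

as well as $\nabla\mathbb EV=q$ and $\operatorname{Var}V=\sigma^2(4/T+1/\delta)$. By the second expression, Lemma 1 applies to $X=(I,J)$ and $Y=P_T$ with $Z=V/(4/T+1/\delta)$. Therefore

$$
\mathcal I_{J,P_T,I}-\mathcal I_{I,J}=\frac{q\,q^\top}{\sigma^2(4/T+1/\delta)} .
$$

Averaging over $(v,T)$ and adding (3) gives (6).

For part 1, suppose the quadratic form of (6) vanishes at a vector $u$. Then $u^\top\nabla h=u^\top q=0$ almost surely, and so $u^\top\nabla g=0$ almost surely. The mean $(gT,\ gT/2+h)$ of $(I,J)$ thus has zero derivative in the direction $u$. This gives $u^\top\mathcal I_{I,J}u=0$, and hence $u=0$.

For part 2, take $u=(2/T-1/\delta,\ 1)^\top$. Then $u^\top q=0$ and $u^\top\nabla h=v$, so the quadratic form of (6) at $u$ equals $\sigma^{-2}(1/t-4/T)\,\mathbb Ev^2<0$. ∎

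### A.2 Linear Independence Used in Theorem 2

Suppose that $\sum_i c_ie^{a_iz}=kz$ on an open interval, with distinct real $a_i$. Let $Q(y)=\prod_i(y-a_i)$. Applying $Q(d/dz)$ to both sides gives $0=k\,(Q(0)z+Q'(0))$. Since $Q$ has no double root, $k=0$. The functions $e^{a_iz}$ are eigenfunctions of $d/dz$ with distinct eigenvalues, so every $c_i$ is zero as well. ∎
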